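\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\fail}{\operatorname{fail}}
\newcommand{\hal}{\operatorname{hal}}
\newcommand{\sil}{\operatorname{sil}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\E}{\mathbb{E}}

\title{Every Undecidable Task Makes LLMs Hallucinate\\ at Rate at Least $1/(n+2)$, and This Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large Language Models are asked questions that no algorithm can always answer. Banerjee, Agarwal and Singla argued from undecidability that the probability of hallucination can therefore never be zero. We determine how small it can be made with $n$ correct training examples. For every uncomputable ground truth and every $n$, a computable system that always answers has worst-case hallucination probability at least $1/(n+2)$, where the worst case is over prompt distributions. Some tasks attain this value for every $n$. For the Halting Problem the optimum is exactly $\lfloor e\,n!\rfloor/\lfloor e\,(n+1)!\rfloor$ for $n\ge1$, and permission to refuse a fraction $a$ of the prompts lowers it only to $(1-a+o(1))/n$. A rate of $(1/2-o(1))/n$ persists on one fixed distribution, even with a perfect fact-checker during training. Finally, we classify all tasks: the optimal rate is zero, is of order $1/n$, or tends to one of $1/2,2/3,3/4,\dots,1$.
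\end{abstract}

\section{Introduction}

\subsection{Background}
Large Language Models (LLMs) sometimes give fluent but false answers. The usual remedies are more data, retrieval, refusal and fact-checking. Banerjee, Agarwal and Singla \cite{BAS} argue, from the undecidability of the Halting and Acceptance Problems, that training, retrieval and fact-checking always leave a non-zero probability of error. They call these errors \emph{structural hallucinations}.

A non-zero probability could still be too small to matter. This leads to a quantitative question: \emph{after $n$ correct examples, how much hallucination does undecidability force?}

\subsection{What Is Known}

\subsubsection{Errors Must Occur}
Xu, Jain and Kankanhalli \cite{XJK} use diagonalisation to force errors on infinitely many prompts. Imamura \cite{Ima} uses computable inseparability to limit the coverage of a system that refuses in place of erring. Bienvenu, Desfontaines and Shen \cite{BDS} study the fraction of halting questions on which a fixed algorithm fails. These results do not give a rate in terms of the amount of training data.

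\subsubsection{Data Can Make Errors Rare}
Lathrop \cite{Lat} showed that the Halting Problem can be learned from examples to any accuracy. Suzuki, He, Tian and Wang \cite{SHTW} give one ground truth that defeats all computable models infinitely often. They also show that, on any fixed distribution, enough data makes the hallucination probability arbitrarily small. They conclude that undecidability cannot explain hallucination in practice.

\subsubsection{Statistical Lower Bounds}
Rates are known for calibrated models \cite{KV} and for models with limited memory \cite{GL}, when the facts are random. Classical lower bounds of order $1/n$ \cite{HLW,AL} choose the truth from a class after the learner has been fixed. Such arguments give nothing when there is a single truth, known to the designer, and memory is unlimited. That is the setting here.

\subsection{What This Paper Adds}
We replace ``non-zero'' by a sharp bound that holds for \emph{every} uncomputable task, and we find the exact optimum for the Halting Problem. Undecidability does not prevent the convergence proved in \cite{SHTW}, but it limits its speed. To our knowledge these rates are new. Our proofs do not depend on those of \cite{BAS}.

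Several tools are borrowed. Assertion 1 combines Kummer's lemma on enumerable trees \cite{Kum}, the Shelah--Hodges passage from trees to thresholds \cite{Hod}, and a Ramsey argument in the style of \cite{ALMM}. The closest earlier result is qualitative: Delle Rose, Kozachinskiy and Steifer \cite{DKS} show that a class of finite effective Littlestone or threshold dimension contains only computable functions. The recursion theorem was used against computable learners by Sterkenburg \cite{Ste}. The limit values $1-1/k$ in Assertion 5 come from an effective version of a boosting theorem of Brukhim, Daniely, Mansour and Moran \cite{BDMM}.

\section{Structural Hallucinations Have a Rate}

\subsection{Each Remedy Has a Measurable Limit}
Section 3 proves five assertions.
\begin{enumerate}[label=2.1.\arabic*,leftmargin=4em]
\item On an uncomputable task, $n$ examples cannot bring the worst-case failure probability below $1/(n+2)$.
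\item For the Halting Problem, the optimum is an explicit fraction just below $1/(n+1)$.
\item For the Halting Problem, refusing selectively is asymptotically no better than refusing at random, in the worst case.
\item A rate of order $1/n$ persists on a fixed distribution, and with perfect fact-checking during training.
\item If the worst-case rate of an uncomputable task tends to zero at all, it has order exactly $1/n$.
\end{enumerate}

\subsection{Some Preliminaries}

\subsubsection{Tasks and Pipelines}
We code prompts and answers as natural numbers. A \emph{task} is a function $f:\mathbb N\to\mathbb N$ that gives the correct answer to each prompt. As in \cite{BAS}, any other answer is a hallucination. A \emph{training set} $S$ is a sequence of $n$ prompt--answer pairs. It is \emph{truthful} if every pair has the form $(x,f(x))$.

A \emph{pipeline} $L$ is a probabilistic Turing machine that receives $S$ and a prompt $x$. It may answer, refuse, or run forever. It has no limit on time or memory, so it can include training, retrieval from any finite database, chains of thought and any computable fact-checker.

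Write $L(y\mid S,x)$ for the probability that $L$ answers $y$, and $L^s(y\mid S,x)$ for the probability that it does so within $s$ steps. The second is a computable rational that increases to the first as $s\to\infty$.

\subsubsection{Hallucination Probability}
Draw $n$ training prompts and one test prompt independently from a distribution $\mu$, and label the training prompts truthfully. Let $\hal_n(L,f,\mu)$ be the probability of a wrong answer and $\sil_n(L,f,\mu)$ the probability of no answer. Put $\fail_n=\hal_n+\sil_n$.

A pipeline is \emph{responsive} if it answers with probability one whenever its training set is truthful. For such a pipeline every failure is a hallucination. The \emph{structural hallucination rate} of $f$ is
\[
R_n(f)=\inf_{L\text{ responsive}}\ \sup_\mu\ \hal_n(L,f,\mu).
\]
The pipeline may be designed for $f$ and $n$. In particular, $R_n(f)=0$ if $f$ is computable. Ignoring an example shows that $R_{n+1}(f)\le R_n(f)$. Translating prompts shows that
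\begin{equation}\label{red}
R_n(f\circ\varphi)\le R_n(f)\qquad\text{for every total computable }\varphi.
\end{equation}

\subsubsection{Holding Out One Prompt}
Throughout, $N=n+1$. In lower bounds we assume that $L$ first shuffles $S$. This changes none of the three probabilities above, and it makes $L(y\mid S,x)$ independent of the order of $S$.

By symmetry, those probabilities can be computed as follows. Draw $N$ prompts, hold out each in turn as the test prompt, and average over the $N$ choices.

\subsubsection{Standard Tools}
We use Hoeffding's inequality, the minimax theorem, the determinacy of finite games, and basic computability theory \cite{Soa}. We also use the following facts.
\begin{itemize}
\item \emph{Ramsey's theorem.} Fix $d$, $m$, $\ell$ and $\eta>0$. If $M$ is large, then for any $\ell$ functions from the subsets of $\{1,\dots,M\}$ to $[0,1]$ there is an $m$-element set on which, for each $i\le d$, each function varies by at most $\eta$ over the $i$-element subsets.
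\item \emph{One-inclusion graphs} \cite{HLW,Hau}. Let $A$ be finite and let $V\subseteq\{0,1\}^A$ have VC dimension at most $d$. Join two members of $V$ if they differ in exactly one coordinate. This graph can be oriented with all out-degrees at most $d$.
\item \emph{Polynomials.} The maximum of a rational polynomial over a probability simplex is computable to any precision. A strict rational upper bound on it can therefore be confirmed in finite time whenever it holds.
\end{itemize}

\section{How Often Hallucination Is Inevitable: Claims and Proofs}

\subsection{Training Cannot Beat $1/(n+2)$}
\textbf{One lower bound applies to all uncomputable tasks.}

A pipeline cannot recognise an uncomputable truth. If it does well on that truth, it must also do well on many false versions of it. Among these we will find a long chain of thresholds, on which guessing is unavoidable.

\begin{quote}
\textbf{Assertion 1.} Let $f$ be uncomputable. For every $n\ge0$ and every pipeline $L$,
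\[
\sup_\mu\fail_n(L,f,\mu)\ge\frac1{n+2}.
\]
Hence $R_n(f)\ge1/(n+2)$. Every non-zero Turing degree contains a yes/no task with $R_n(f)=1/(n+2)$ for all $n$.
\end{quote}

\subsubsection{Proof of the Lower Bound}
\textbf{Assumption.} Suppose that $\sup_\mu\fail_n(L,f,\mu)<r<1/(n+2)$, with $r$ rational.

\medskip\noindent\textbf{Step 1: Reduction to finitely many answers.}
We claim that there are a finite set $F$ and a rational $\eta>0$ with the following property. For every $x$, some truthful $S$ with prompts in $F$ has $L(f(x)\mid S,x)>\eta$.

If not, then for any $M$ we can choose $x_1,\dots,x_M$ in turn so that $L(f(x_i)\mid S,x_i)\le1/M$ for all truthful $S$ with prompts among $x_1,\dots,x_{i-1}$. Draw each prompt by choosing its index uniformly. As $M\to\infty$, the probability that the test index exceeds all training indices tends to $1/(n+1)$. Thus $\sup_\mu\fail_n\ge1/(n+1)$, contrary to the assumption.

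Store the finitely many truthful training sets on $F$. Given $x$, enumerate without repetition the answers $y$ with $L(y\mid S,x)>\eta$ for some stored $S$. This list contains $f(x)$, and its length is bounded by a constant $k$.

Let $f'(x)\in\{0,\dots,k-1\}$ be the position of $f(x)$ in the list. Then $f'$ computes $f$, so $f'$ is uncomputable. A pipeline for $f'$ can translate its training labels into answers, run $L$, and wait for the output to appear in the list for the test prompt. It has the same failure probability as $L$. So we may assume that $f$ takes values in $\{0,\dots,k-1\}$.

\medskip\noindent\textbf{Step 2: The tasks on which $L$ does well.}
View a finite string $\sigma$ over $\{0,\dots,k-1\}$ as a task on the first $|\sigma|$ prompts. Let
\[
T=\{\sigma:\ \fail_n(L,\sigma,\mu)<r\text{ for every $\mu$ on the domain of }\sigma\}.
\]
This set is closed under prefixes and contains every prefix of $f$.

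It is also computably enumerable. If $L$ is cut off after $s$ steps, its failure probability is a rational polynomial in $\mu$. These polynomials decrease to $\fail_n(L,\sigma,\mu)$, uniformly in $\mu$, because their finitely many coefficients converge. So $\sigma\in T$ exactly when one of them has maximum below $r$.

\medskip\noindent\textbf{Step 3: $T$ branches deeply.}
This step is Kummer's argument \cite{Kum}. A \emph{decision tree} is a complete binary tree with a prompt at each internal node and two different answers on the edges leaving that node. Each leaf carries a string of $T$ that is defined at every prompt on its path and gives the answers on that path.

Suppose that the depth of decision trees is bounded. For $\sigma\in T$, let $d(\sigma)$ be the greatest depth of one whose leaves all extend $\sigma$. Choose a prefix $\sigma_0$ of $f$ that minimises this value, and call the value $d$. All longer prefixes of $f$ also have value $d$.

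Let $\tau\in T$ extend $\sigma_0$, with $d(\tau)\ge d$. Suppose $\tau(x)\ne f(x)$ for some $x<|\tau|$. Take a tree of depth $d$ for $\tau$ and one for the prefix of $f$ of length $|\tau|$, and join them at a new root $x$. This gives $d(\sigma_0)>d$, which is false.

So the strings $\tau\in T$ that extend $\sigma_0$ and have $d(\tau)\ge d$ are exactly the prefixes of $f$ that extend $\sigma_0$. We can enumerate these strings, which computes $f$. This is impossible, so decision trees of every depth exist.

\medskip\noindent\textbf{Step 4: $T$ contains long ladders.}
A \emph{ladder} of length $M$ consists of prompts $x_1,\dots,x_M$, answers $a\ne b$, and strings $g_0,\dots,g_M\in T$ with
\[
g_t(x_i)=a\quad(i\le t),\qquad g_t(x_i)=b\quad(i>t).
\]

We need a colouring fact. Colour the prompts of a decision tree of depth at least $h_0+\dots+h_{k-1}$ with $k$ colours. Then, for some colour $c$, a decision tree of depth $h_c$ can be formed from its leaves and its prompts of colour $c$. To see this, use induction on the sum. If some $h_c=0$, take a leaf. Otherwise let $c$ be the colour of the root, lower $h_c$ by one, and apply induction to both subtrees. Either another colour succeeds, or we join two trees of colour $c$ at the root.

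Start with a very deep decision tree $D_0$. Given $D_i$, let $\gamma_i$ be a longest string among its leaves. Domains are initial segments, so $\gamma_i$ is defined at every prompt of $D_i$. Colour these prompts by $\gamma_i$, and pass to a tree of one colour $b_i$ and of depth $\lfloor\operatorname{depth}(D_i)/k\rfloor$. Let $u_i$ be the prompt at its root. Choose an edge from the root with answer $a_i\ne b_i$, and let $D_{i+1}$ be the subtree below that edge. Then
\[
\gamma_i(u_j)=b_i\quad(j\ge i),\qquad \gamma_j(u_i)=a_i\quad(j>i).
\]
After $k^2(M+1)$ steps, some indices $i_0<\dots<i_M$ share a pair $(a_i,b_i)=(a,b)$. The strings $g_t=\gamma_{i_t}$ and the prompts $x_j=u_{i_{j-1}}$ form a ladder.

\medskip\noindent\textbf{Step 5: Contradiction.}
Take a ladder. For $I=\{i_1<\dots<i_N\}$ and $1\le j\le N$, let $\alpha_j(I)$ be the probability that $L$ answers $a$ on $x_{i_j}$ when trained on the other prompts of $I$, with the earlier ones labelled $a$ and the later ones labelled $b$.

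Any subset of the prompts of a ladder gives a ladder. By Ramsey's theorem, for any $m$ and $\delta>0$ we may therefore assume that the ladder has length $m$ and that $|\alpha_j(I)-\alpha_j|\le\delta$ for some constants $\alpha_j$.

Let $\mu$ be uniform on $x_1,\dots,x_m$. Let the truth be $g_t$, with $t$ uniform on $\{0,\dots,m\}$. The $N$ prompts are distinct with probability at least $1-N^2/m$. Given that they are, the number $s$ of them labelled $a$ is uniform on $\{0,\dots,N\}$, because
\[
\sum_{t=0}^m\binom ts\binom{m-t}{N-s}=\binom{m+1}{N+1}
\]
does not depend on $s$.

If $s\ge1$, holding out the $s$th prompt in ladder order gives failure probability at least $1-\alpha_s-\delta$. If $s<N$, holding out the $(s+1)$st gives at least $\alpha_{s+1}-\delta$. Summed over $s$, these bounds total $N(1-2\delta)$. Since every $g_t$ lies in $T$,
\[
r>\frac1{m+1}\sum_{t=0}^m\fail_n(L,g_t,\mu)\ge\Bigl(1-\frac{N^2}m\Bigr)\frac{1-2\delta}{N+1}.
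\]
Letting $m\to\infty$ and $\delta\to0$ gives $r\ge1/(n+2)$, a contradiction. \qed

\subsubsection{Proof of Sharpness}
We use a Dedekind cut, as in Jockusch's work on semirecursive sets \cite{Joc}. Take a real $\theta$ of the given degree. Let the prompts be the rationals, and let $f(x)$ be $1$ if $x<\theta$ and $0$ otherwise. Then $f$ has the degree of $\theta$.

The pipeline answers $1$ if $x$ is at most some example labelled $1$. It answers $0$ if $x$ is at least some example labelled $0$. Otherwise it answers $1$ with probability $(j+1)/(n+2)$ and $0$ with the remaining probability, where $j$ is the number of examples labelled $0$.

Suppose $s$ of the $N$ prompts lie below $\theta$. Only the closest prompt to $\theta$ on each side can be answered wrongly when held out, and only if it occurs once. The two error probabilities are at most $s/(N+1)$ and $(N-s)/(N+1)$. The average over the $N$ choices is at most $1/(N+1)$. \qed

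\subsection{The Halting Problem Has an Exact Rate}
\textbf{For halting questions, the best possible pipeline can be written down for every $n$.}

Let $K(x)=1$ if program $x$ halts on empty input, and $K(x)=0$ otherwise. Define $A_0=1$ and $A_j=jA_{j-1}+1$. Then $A_j=\sum_{i=0}^j j!/i!$, which equals $\lfloor e\,j!\rfloor$ for $j\ge1$.

\begin{quote}
\textbf{Assertion 2.} For every $n\ge0$,
\[
R_n(K)=\frac{A_n}{A_{n+1}}=\frac1{n+1}\Bigl(1-\frac1{\lfloor e\,(n+1)!\rfloor}\Bigr).
\]
No pipeline, responsive or not, has a smaller worst-case failure probability. The Acceptance and Emptiness Problems have the same rate.
\end{quote}

The last sentence follows from \eqref{red}, since acceptance and non-emptiness are many-one equivalent to $K$.

\subsubsection{Proof of the Upper Bound}
We start from the idea of learning a time limit from examples \cite{Lat} and add a randomised guess. Run all examples labelled $1$, and let $t$ be their longest running time, or $0$ if there are none. If the test program halts within $t$ steps, answer $1$. Otherwise answer $1$ with probability $A_j/A_N$ and $0$ with the remaining probability, where $j$ is the number of examples labelled $0$. This pipeline is responsive.

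Suppose that $j$ of the $N$ prompts do not halt. Each of these, when held out, is answered wrongly with probability $A_{j-1}/A_N$. Among the others, only a strictly slowest one can be answered wrongly, and this has probability $1-A_j/A_N$. The total is at most
\[
\frac{jA_{j-1}}{A_N}+1-\frac{A_j}{A_N}=1-\frac1{A_N},
\]
where $jA_{j-1}$ means $0$ if $j=0$. Dividing by $N$ gives the bound. \qed

\subsubsection{A Lemma on Arbitrary Pipelines}
A pipeline may read the code of a program, simulate an adversary, or delay its answer. We show that, in the worst case, it does no better than a rule that counts the non-halting examples. Put
\begin{align*}
u(\mu)&=\Pr[\text{the test program halts and $L$ answers }0],\\
v(\mu)&=\Pr[\text{the test program does not halt and $L$ does not answer }0].
\end{align*}
Then $u\le\hal_n$ and $u+v\le\fail_n$. For $\beta=(\beta_0,\dots,\beta_n)\in[0,1]^N$ and $J\sim\Bin(N,p)$, define
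\[
U_\beta(p)=\frac1N\sum_{j=0}^n\Pr[J=j]\,\beta_j,\qquad
V_\beta(p)=\frac1N\sum_{j=1}^N\Pr[J=j]\,j(1-\beta_{j-1}).
\]

\begin{quote}
\textbf{Lemma.} Suppose $u(\mu)\le h$ and $u(\mu)+v(\mu)\le r$ for all $\mu$. Then some $\beta$ satisfies $U_\beta(p)\le h$ and $U_\beta(p)+V_\beta(p)\le r$ for all $p\in[0,1]$.
\end{quote}

\noindent\textbf{Step 1: A finite game.}
Fix positive integers $D,M$ and rationals $h'\in(h,h+1/D)$ and $r'\in(r+2/D,r+3/D)$. Use the tokens $1,\dots,M$ as prompts.

A \emph{table} $b$ assigns a value in $\{0,1/D,\dots,1\}$ to each pair $(S,x)$, where $S$ is a multiset of $n$ tokens with binary labels and $x$ is a token. We read this value as the probability of answering $0$. Given a set $Z$ of tokens regarded as halting, define $u(b,Z,\mu)$ and $v(b,Z,\mu)$ as above.

The game has rounds $t=1,\dots,M$. Put $b_0=0$ and $Z_t=\{z_1,\dots,z_{t-1}\}$. In round $t$, Predictor must present a table $b_t\ge b_{t-1}$ such that
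\begin{equation}\label{legal}
u(b_t,Z_t,\mu)<h'\quad\text{and}\quad u(b_t,Z_t,\mu)+v(b_t,Z_t,\mu)<r'
\end{equation}
for every $\mu$ on the tokens. Adversary then picks a token $z_t\notin Z_t$. Predictor wins if all rounds are completed.

\medskip\noindent\textbf{Step 2: Predictor has a winning strategy.}
Otherwise Adversary has one, and it is a finite object. By the recursion theorem there are distinct programs $P_1,\dots,P_M$ that all simulate the following process, which knows their codes. Program $P_z$ halts exactly when the process picks $z$.

In round $t$, the process searches for an $s$, larger than the one used in the previous round, such that the table $\lfloor D\,L^s(0\mid S,x)\rfloor/D$ satisfies \eqref{legal}. Here each token $z$ is replaced by $P_z$, and $S$ is listed in sorted order. The tests for different $s$ run in parallel. On finding such a table, the process plays it and picks $z_t$ by Adversary's strategy.

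If the search in round $t$ never ended, the halting programs among the $P_z$ would be exactly those with $z\in Z_t$. For large $s$ the table lies between $L(0\mid S,x)-2/D$ and $L(0\mid S,x)$. The hypothesis of the lemma then gives \eqref{legal}, so the search does end. Thus all rounds are completed, which contradicts the choice of Adversary's strategy.

\medskip\noindent\textbf{Step 3: Averaging.}
Play Predictor's winning strategy against a uniformly random ordering $z_1,\dots,z_M$. For $0\le j\le n$ and times $t_1<\dots<t_{n-j}<t\le M-n$, define
\[
B_j(t_1,\dots,t_{n-j},t)=\E\,b_t(S,x).
\]
Here $S$ contains $z_{t_1},\dots,z_{t_{n-j}}$ labelled $1$, and $j$ further tokens labelled $0$. Those $j$ tokens and $x$ occupy any $j+1$ distinct fixed positions of the ordering that are at least $t$. The choice of positions does not matter, since $b_t$ depends only on $z_1,\dots,z_{t-1}$.

Fix $m$ and take $M$ large. Ramsey's theorem gives a set $H$ of $2m$ times and numbers $\beta_j\in[0,1]$ with $|B_j-\beta_j|\le1/D$ on $H$ for every $j$. Let $\tau$ be the $(m+1)$st element of $H$. Let $\mu_p$ spread mass $1-p$ evenly over the tokens $z_t$ with $t\in H$ and $t<\tau$, and mass $p$ evenly over those with $t\in H$ and $t\ge\tau$.

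Draw the positions of $N$ prompts in this way. The number $J$ of positions at least $\tau$ has law $\Bin(N,p)$. The positions are distinct except with probability at most $N^2/m$. Fix distinct positions with $J=j$, and average over the ordering.
\begin{itemize}
\item If one of the $j$ tokens outside $Z_\tau$ is held out, then $\E\,b_\tau(S,x)\le\beta_{j-1}+1/D$.
\item If $j\le n$ and the latest drawn token $z_t$ inside $Z_\tau$ is held out, then $\E\,b_\tau(S,x)\ge\E\,b_t(S,x)\ge\beta_j-1/D$. Here ``latest'' refers to position in the ordering.
\end{itemize}
With $\delta=1/D+N^2/m$, it follows that
\[
\E\,u(b_\tau,Z_\tau,\mu_p)\ge U_\beta(p)-\delta,\qquad
\E\,v(b_\tau,Z_\tau,\mu_p)\ge V_\beta(p)-\delta.
\]
By \eqref{legal}, $U_\beta(p)\le h'+\delta$ and $U_\beta(p)+V_\beta(p)\le r'+2\delta$ for every $p$. Let $D,m\to\infty$ and take a limit point of the vectors $\beta$. \qed

\subsubsection{Proof of the Lower Bound}
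Apply the lemma with $h=r=\sup_\mu\fail_n(L,K,\mu)$. We choose $p$ at random so that $\beta$ cancels. Let $p=1/(1+t)$, where $t>0$ has density $(1+t)^Ne^{-t}/A_N$. The binomial theorem shows that this density integrates to one. The law of $J$ is then
\[
\pi_j=\binom Nj\frac1{A_N}\int_0^\infty t^{N-j}e^{-t}\,dt=\frac{N!}{j!\,A_N}.
\]
Since $(j+1)\pi_{j+1}=\pi_j$,
\[
r\ge\E_p\bigl[U_\beta(p)+V_\beta(p)\bigr]
=\frac1N\sum_{j=0}^n\pi_j\bigl(\beta_j+1-\beta_j\bigr)
=\frac1N\Bigl(1-\frac1{A_N}\Bigr).
\]
This matches the upper bound. \qed

\subsection{Refusal Gives Only a Proportional Gain}
\textbf{In the worst case, a pipeline cannot single out the halting questions it will get wrong.}

Assertion 1 counts silence as failure, and in general it must. On the Dedekind cut, refusing every prompt that the examples do not settle removes all hallucinations, at a refusal rate of at most $2/(n+1)$. The Halting Problem behaves differently.

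\begin{quote}
\textbf{Assertion 3.} Fix $a\in[0,1)$. Among pipelines with $\sil_n(L,K,\mu)\le a$ for all $\mu$, the infimum of $\sup_\mu\hal_n(L,K,\mu)$ is $(1-a+o(1))/n$.
\end{quote}

\subsubsection{Proof}
\textbf{Upper bound.} Refuse at random with a rational probability $a'\le a$, and otherwise run the pipeline of Assertion 2. Letting $a'\to a$ gives the bound $(1-a)R_n(K)$.

\medskip\noindent\textbf{Lower bound.} Let $h=\sup_\mu\hal_n(L,K,\mu)$. We may assume $h\le1/n$. Apply the lemma with $r=h+a$. Put $q=n^{-1/2}$ and $p=1-q$, and let $J'\sim\Bin(n,p)$. Rewriting the binomial coefficients gives
\[
V_\beta(p)=p\,(1-\E\beta_{J'}),\qquad U_\beta(p)=q\,\E\frac{\beta_{J'}}{N-J'}.
\]
From $V_\beta(p)\le h+a$ we get $\E\beta_{J'}\ge1-a-o(1)$. The variable $N-J'$ has law $1+\Bin(n,q)$. By Chebyshev's inequality it is at most $(1+o(1))nq$ with probability $1-o(1)$. Hence $h\ge U_\beta(p)\ge(1-a-o(1))/n$. None of the error terms depends on $L$. \qed

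\subsection{A Fixed Distribution Is Enough, Even with Fact-Checking}
\textbf{The rate $1/n$ does not depend on tailoring the prompts to the pipeline or to $n$.}

A \emph{model} is a probabilistic Turing machine that receives only a prompt. A \emph{trainer} is any map, computable or not, from training sets to distributions over models. Its failure probability is defined as before.

Every pipeline is a trainer. So is every algorithm that may ask a perfect fact-checker for values of $f$, without limit, before it outputs its model. (If it never finishes, we count its output as a silent model.) These two kinds of trainer form a countable family.

\begin{quote}
\textbf{Assertion 4.} Let $f$ be uncomputable.
\begin{enumerate}[label=(\alph*)]
\item For any countable family of trainers, there is one distribution $\mu$ on which every member has $\liminf_n n\fail_n\ge1/2$. For every yes/no task, some fact-checking trainer has $\fail_n\le1/(2n+2)$ for all $\mu$ and $n$.
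\item For a comeagre set of distributions $\mu$ in the total variation metric, every pipeline has $\limsup_n n\fail_n\ge1$.
\end{enumerate}
\end{quote}

The pipelines of Assertions 1 and 2 show that the constant in (b) cannot be raised.

\subsubsection{Proof of (a)}
\textbf{A hard distribution for finitely many models.} Given finitely many models and $\eta>0$, we claim that there is a finitely supported $\nu$ on which each has accuracy below $1/2+\eta$.

Let $c(x)$ be the vector of their probabilities of answering $f(x)$ on $x$. If the claim fails, the convex hull of these vectors misses the open convex set of vectors with all coordinates below $1/2+\eta$. A separating hyperplane gives probability weights $w$ with $w\cdot c(x)\ge1/2+\eta$ for all $x$. Nearby rational weights give one model that answers $f(x)$ with probability above $1/2$ for every $x$. Simulating it until some answer passes probability $1/2$ computes $f$, a contradiction.

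\medskip\noindent\textbf{Construction.} Choose $\nu_1,\nu_2,\dots$ in turn. At stage $i$, consider the first $i$ trainers and all truthful training sets of size at most $i^2$ on the supports of $\nu_1,\dots,\nu_{i-1}$. For each such pair, take finitely many output models of total probability at least $1-1/i$. Choose a finitely supported $\nu_i$ on which all these models have accuracy below $1/2+1/i$. Put
\[
\mu=\sum_{i\ge1}\frac{\nu_i}{i(i+1)}.
\]

Fix a trainer, let $n$ be large, and put $m=\lceil\sqrt n\rceil$. Suppose the test prompt comes from component $i\ge m$ and all training prompts come from earlier components. The conditional failure probability is then at least $1/2-2/m$. This event has probability
\[
\sum_{i\ge m}\frac{(1-1/i)^n}{i(i+1)}\ge\frac{m-1}{m+1}\int_0^{1/(m-1)}(1-y)^n\,dy=\frac{1-o(1)}n.
\]
The inequality compares the $i$th term with the integral over $[1/i,1/(i-1)]$.

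\medskip\noindent\textbf{Sharpness.} The trainer looks up $f$ on every prompt up to the largest training prompt. Its model stores these values and tosses a coin elsewhere. The test prompt exceeds all training prompts with probability at most $1/(n+1)$. \qed

\subsubsection{Proof of (b)}
Fix a pipeline $L$ and $j\ge1$. Consider the set of $\mu$ for which $n\fail_n(L,f,\mu)>1-1/j$ for some $n\ge j$. It is open, because $\fail_n$ is continuous in $\mu$. There are countably many pairs $(L,j)$, so it is enough to show that this set is dense.

Take a finitely supported rational distribution $\mu_0$ and a rational $w\in(0,1)$. For large $n$, put $n'=\lceil wn+n^{2/3}\rceil$. Define a pipeline $L'$ that receives $n'$ examples, builds $n$ examples from them, and runs $L$. Each new example is, independently with probability $w$, the next unused given example. Otherwise it is a truthful example from $\mu_0$, whose finitely many labels are stored. By Hoeffding's inequality, $L'$ runs out of given examples with probability at most $\exp(-2n^{1/3})$.

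Assertion 1 gives $\nu$ with $\fail_{n'}(L',f,\nu)\ge1/(n'+3)$. The distribution $\mu=(1-w)\mu_0+w\nu$ is within $w$ of $\mu_0$, and
\[
\fail_n(L,f,\mu)\ge w\Bigl(\frac1{n'+3}-\exp(-2n^{1/3})\Bigr)=\frac{1-o(1)}n.
\]
This proves density. \qed

\subsection{There Are Only Three Kinds of Task}
\textbf{On an uncomputable task, data either helps at rate $1/n$ or leaves a worst-case error of at least one half.}

\begin{quote}
\textbf{Assertion 5.} Every task $f$ satisfies exactly one of the following.
\begin{enumerate}[label=(\roman*)]
\item $f$ is computable, and $R_n(f)=0$ for all $n$.
\item There is a constant $C_f$ with $1/(n+2)\le R_n(f)\le C_f/(n+1)$ for all $n$.
\item $R_n(f)$ decreases to $1-1/k$ for some $k\in\{2,3,\dots,\infty\}$.
\end{enumerate}
Every such $k$ occurs. The Needle in a Haystack problem of \cite{BAS} is of kind (ii). Deciding whether a program halts on all inputs has $R_n=1/2$ for every $n$.
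\end{quote}

\subsubsection{Proof}
\textbf{Step 1: The possible limits.} We make the argument of \cite{BDMM} effective. Let $\rho=\lim_nR_n(f)$. If $\rho=1$, we are in case (iii) with $k=\infty$. Otherwise choose the integer $k\ge1$ with $1/(k+1)<1-\rho\le1/k$. There are $m\ge1$, a rational $\eta>0$, and a responsive pipeline $W$ whose accuracy with $m$ examples is at least $\gamma=1/(k+1)+3\eta$ on every distribution.

Truthful $m$-tuples $T_1,\dots,T_t$ determine a list of answers for each prompt $x$, as follows. Simulate each $W(T_i,x)$ until it has answered with probability at least $1-\eta$. Keep the answers whose observed probability, averaged over $i$, exceeds $1/(k+1)$. There are at most $k$ of them. Pad the list to size $k$.

Let $S$ be truthful and of size $n$. For every distribution on the prompts of $S$, some $m$-tuple from $S$ gives $W$ accuracy at least $\gamma$. By the minimax theorem, some random $m$-tuple from $S$ gives expected accuracy at least $\gamma$ at every prompt of $S$. Hoeffding's inequality and a union bound then give $t=\lceil\eta^{-2}\ln(n+1)\rceil$ tuples with average accuracy at least $\gamma-\eta$ at all these prompts. Their lists contain the correct answers on all of $S$. A pipeline finds tuples with this last property by exhaustive search, and answers uniformly from the list for the test prompt.

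There are at most $n^{mt}$ choices of indices for the tuples. For a fixed choice, the probability that the lists miss $f$ on mass more than $\epsilon$, yet cover the remaining examples, is at most $(1-\epsilon)^{n-mt}$. So the expected missed mass is $O((\log n)^2/n)$, uniformly in $\mu$. Thus $\rho\le1-1/k$, and so $\rho=1-1/k$.

\medskip\noindent\textbf{Step 2: A vanishing rate is $O(1/n)$.} Suppose $\rho=0$. Step 1 with $k=1$ gives a deterministic responsive pipeline $B$ and a new $m\ge1$ such that $B$ has error at most $1/6$ with $m$ examples on every distribution.

For $n$ a power of $3$, we build deterministic responsive pipelines $L_n$ with worst-case error $\epsilon_n\le30m/n$. Any constant answer serves for $n=1$. The pipeline $L_{3n}$ splits its examples into three batches of size $n$.

\emph{The first two batches give two candidates.} Let $h$ be the function that $L_n$ computes from the first batch. We filter the second batch, as in boosting \cite{Sch}. If $h$ errs on at least $m$ of its examples, let $g$ be the function that $B$ computes from the first $m$ of these. Otherwise let $g=h$.

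Fix $h$ and put $\epsilon=\mu(h\ne f)$. Given that there are $m$ selected examples, they are independent draws from $\mu$ conditioned on $h\ne f$. Also
\[
\epsilon\Pr[\Bin(n,\epsilon)<m]=\sum_{j<m}\frac{j+1}{n+1}\Pr[\Bin(n+1,\epsilon)=j+1]\le\frac m{n+1}.
\]
So the probability that $h$ and $g$ are both wrong on the test prompt is at most $\epsilon_n/6+m/(n+1)$.

\emph{The third batch chooses between them.} We would like to try both labels for the test prompt, but $B$ may run forever on a false label. We therefore learn a time limit. For a finite set $E$ of prompts, let $\tau(E)$ be the longest running time of $B(T,z)$ over truthful $m$-tuples $T$ from $E$ and $z\in E$. Put $\tau(\varnothing)=0$.

For a finite set $A$ on which $h$ and $g$ differ everywhere, let $V_t(A)$ consist of the labellings $v$ of $A$ with two properties:
\begin{itemize}
\item $v(z)\in\{h(z),g(z)\}$ for all $z\in A$;
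\item for every $2m$-element set $E\subseteq A$, the pipeline $B$, cut off after $t$ steps, fails with probability at most $1/6$ on the task $v$ under the uniform distribution on $E$.
\end{itemize}
This binary class is computable from $A$, $t$, $h$ and $g$. It shatters no $2m$-element set $E$. Indeed, the test prompt is unseen with probability at least $1/2$, so the average failure probability over all $2^{2m}$ labellings of $E$ is at least $1/4$. By exhaustive search, fix the first orientation of its one-inclusion graph with out-degrees at most $2m$.

Let $Z$ be the set of prompts on which exactly one of $h$ and $g$ is correct. On a test prompt $x$, answer $h(x)$ if $h(x)=g(x)$. Failing that, copy the label if $x$ occurs in the third batch. Otherwise let $E_0$ be the set of prompts of the third batch that lie in $Z$, and put $A=E_0\cup\{x\}$ and $t=\tau(E_0)$. Both can be computed from the given labels. Answer with a member of $V_t(A)$ that agrees with the labels on $E_0$. If there are two, take the head of the edge between them. If there is none, answer $h(x)$.

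To bound the error, fix the $n+1$ prompts formed by the third batch and the test prompt. Let $A$ be the set of those in $Z$, and let $t=\tau(A)$. Then $f|_A\in V_t(A)$. A held-out $x\in A$ can be answered wrongly only if it occurs once and one of the following holds:
\begin{itemize}
\item $\tau(A\setminus\{x\})<t$. This holds for at most $m+1$ prompts, namely those in a fixed slowest computation.
\item The edge at $f|_A$ in direction $x$ points away from $f|_A$. This holds for at most $2m$ prompts.
\end{itemize}
Therefore
\[
\epsilon_{3n}\le\frac{\epsilon_n}6+\frac{4m+1}{n+1}\le\frac{10m}n=\frac{30m}{3n}.
\]
By monotonicity, $R_n(f)\le90m/n$ for all $n\ge1$. Together with Assertion 1 and Step 1, this proves the classification.

\medskip\noindent\textbf{Step 3: Examples.} Partition $\mathbb N$ computably into blocks indexed by triples $(L,n,j)$ with $j\ge1$, where the block has size $j(n+1)$. Let $q=k$ if $k$ is finite, and $q=j$ otherwise. Under the uniform distribution on the block and a uniformly random labelling by $\{0,\dots,q-1\}$, the accuracy of $L$ with $n$ examples is at most $1/q+1/j$. Define $f_k$ on the block as the first labelling that meets this bound. Then $R_n(f_k)\ge1-1/k$ for all $n$. For finite $k$, uniform guessing gives equality.

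Accuracy can be computably approximated from below, so $K$ computes $f_2$. Hence $f_2$ is $\Pi^0_2$, and it many-one reduces to the $\Pi^0_2$-complete problem of halting on all inputs. By \eqref{red} that problem has $R_n\ge1/2$, and a coin toss gives equality.

The Needle in a Haystack problem asks whether a machine accepts a given string and no other. It is undecidable by Rice's theorem. Let $\phi_s$ be the answer suggested by running the machine for $s$ steps on the given string and on the first $s$ other strings. At each prompt, $\phi_s$ changes at most twice and converges to the truth. On any three prompts, the $\phi_s$ and their limit thus show at most seven patterns, so they form a class of VC dimension at most two.

Answering with the first $\phi_s$ that fits the training set is a responsive pipeline. A consistent learner for a class of finite VC dimension has error tending to zero uniformly in $\mu$ \cite{BEHW}. So this problem is of kind (ii). \qed

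\section{Illustration}

\subsection{The Prompt}
A user shows the pipeline one program, says truthfully whether it halts, and asks the same question about a second program from the same source.

\subsection{An Optimal Response}
If the example halts after $t$ steps, run the second program for $t$ steps. Say ``halts'' if it stops, and otherwise say ``halts'' with probability $1/5$. If the example does not halt, say ``halts'' with probability $2/5$. In all remaining cases, say ``does not halt''.

\subsection{Reasoning}
Take two programs and let each serve as the example for the other. If both halt, the two error probabilities sum to at most $4/5$. If exactly one halts, they sum to at most $3/5+1/5$. If neither halts, they sum to $2/5+2/5$. The hallucination probability is thus at most $2/5$ for every source. By Assertion 2, no analysis of the code can improve this guarantee.

The table gives $R_n$ for small $n$.
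\begin{center}
\begin{tabular}{lccccc}
\toprule
Task & $n=0$ & $n=1$ & $n=2$ & $n=3$ & $n=4$\\
\midrule
Any computable task & $0$ & $0$ & $0$ & $0$ & $0$\\
Comparison with an uncomputable real & $1/2$ & $1/3$ & $1/4$ & $1/5$ & $1/6$\\
Halting, Acceptance, Emptiness & $1/2$ & $2/5$ & $5/16$ & $16/65$ & $65/326$\\
Halting on all inputs & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Concluding Remarks}

\subsection{The Rates Hold for Oracle Machines}
Give pipelines and models unlimited access to a fixed oracle $O$, such as an infinite database. The proofs apply with ``computable'' read as ``computable from $O$''. If $O$ computes $f$, the rate is zero. Otherwise it is at least $1/(n+2)$. The Halting Problem for machines with oracle $O$ again has rate exactly $A_n/A_{n+1}$.

\subsection{The Verdict}
Structural hallucinations occur exactly on uncomputable tasks, and $1/(n+2)$ is the best lower bound that holds for all such tasks.

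The results concern tasks with one correct answer per prompt. They apply to worst-case distributions and to the fixed distributions of Assertion 4, which need not be computable. They do not estimate the error of a deployed model on everyday prompts, and our optimal pipelines are not claimed to be efficient.

\subsection{Future Work}
\begin{enumerate}[label=5.3.\arabic*,leftmargin=4em]
\item Does $nR_n(f)$ converge for every task of kind (ii), and which limits occur?
\item For ordinary pipelines, what is the best constant in Assertion 4(a) that holds for all uncomputable tasks? It lies between $1/2$ and $1$.
\item Which rates occur when a prompt may have several correct answers?
\end{enumerate}

\end{document}
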